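\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\secref}[1]{Section~\ref{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{On the Topological Noise in a \\ Bootstrap Confidence Band}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bootstrap confidence set for a persistence diagram is derived
from a uniform band around a kernel density estimator, and it dismisses
short-lived features as \emph{topological noise}. We ask whether the band
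contains a function from which this noise is absent. In $\R^D$, it does in
homological degrees $0$ and $D-1$. In every degree in between, the band can
certify arbitrarily many holes while the entire diagram lies below an
arbitrarily small fraction of the noise threshold. For $D\geq 4$, it is
undecidable in each of these degrees whether the band contains a function
without holes. The number of certified holes remains uncomputable if the width
of the band may be changed by any fixed factor.
\end{abstract}

\section*{Introduction}
Let $\hat p_h$ be a kernel density estimator computed from $n$ points in
$\R^D$, and let $p_h$ be its expectation. The persistence diagram of $p_h$
lists the components, loops and higher-dimensional holes of its superlevel
sets. \cite{chazal2013} and \cite{fasy2014} construct a confidence set for this
diagram in two steps. First, the bootstrap supplies a radius $c_n$ such that
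the band $\hat p_h\pm c_n$ contains $p_h$ with probability about $1-\alpha$.
Second, the Stability Theorem converts the band into a ball of diagrams. A
feature of $\hat p_h$ is then called \emph{significant} if its half-life
exceeds $c_n$, and \emph{noise} otherwise. This rule has become standard; see
\cite{chazalmichel}.

Calling a feature noise suggests that the data are compatible with its absence.
Stability does not say this. It says that the diagram of every function in the
band lies in the ball, but it gives no converse. So we ask: Does the band
contain a function that has only as many features as were declared significant?
If it does not, then the second step discards conclusions that the first step
has already established, at the same confidence level.

We show that the answer depends on the degree $k$ of the features. For
components ($k=0$) and voids ($k=D-1$), the count of significant features is
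exact. For every $k$ in between, the loss is unbounded: the band can force many
$k$-dimensional holes although every feature of $\hat p_h$, in every degree, is
far below the threshold. These holes are detected by the persistent homology of
a covering space. One would then like to compute everything that the band
forces. Our main result is that this is impossible, even approximately, as soon
as $D\geq 4$.

Minimizing the complexity of a density over a confidence region is an idea of
\cite{donoho1988}. In computational topology, the corresponding problem is
called simplification. \cite{emp2006} and \cite{blw2012} solve it on surfaces,
and our result for the extreme degrees is a variant of theirs, included to
complete the picture. The closest negative results are those of
\cite{attali2013} and \cite{attali2015}. The latter show that the persistent
homology of a pair of complexes in $\R^3$ need not be realized by a complex in
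between, and that simplifying a level set within a given tolerance is NP-hard.
We go from failure to failure by every factor, and from NP-hardness to
undecidability, for the band that the bootstrap actually produces.
Undecidability under uniform perturbations is known for the zeros of
vector-valued maps \citep{franek2015}; we know of no such result for the
homology of superlevel sets. Note also that the loss studied here is not a
matter of calibrating the radius, which is what the bottleneck bootstrap of
\cite{chazal2018} improves. It survives division of the threshold by any
prescribed constant.

\secref{sec:background} defines the two counts that we compare and collects the
tools. We treat the extreme degrees in \secref{ss:extreme}. In
\secref{ss:towers}, we show how to turn nested manifolds into samples, and we
use this to prove the unbounded loss in \secref{ss:hidden} and the
undecidability in \secref{ss:undecidable}. \secref{ss:discussion} describes a
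sharper confidence bound and the questions that remain.

\section{Background}\label{sec:background}
Throughout, homology has coefficients in a fixed but arbitrary field $\F$ unless
others are shown, and $\beta_k(X)=\dim H_k(X)$. We abbreviate piecewise linear
to PL, and write $X\Subset Y$ for $X\subset\intr Y$.

\subsection{Persistence Diagrams and the Bootstrap Band}
Let $\mathcal C$ be the set of continuous functions $f\colon\R^D\to[0,\infty)$
that vanish at infinity. Let $\mathcal P_k(f)$ be the persistence diagram of the
reduced homology groups $\widetilde H_k(\{f\geq t\})$. Using reduced homology
only removes the point created by the global maximum. A feature born at level
$b$ and dying at level $d<b$ has \emph{half-life} $(b-d)/2$. We count only
points of positive half-life, with multiplicity. We write $W_\infty$ for the
bottleneck distance.

\begin{theorem}[Stability; \citealp{stability,chazal2016}]\label{th:stability}
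For $f,g\in\mathcal C$, the diagrams are well defined, they have finitely many
points of half-life above any $c>0$, and
$W_\infty(\mathcal P_k(f),\mathcal P_k(g))\leq\|f-g\|_\infty$.
\end{theorem}

We use the Gaussian kernel $K_h(x)=(2\pi h^2)^{-D/2}e^{-\|x\|^2/2h^2}$. Given a
sample $X_1,\dots,X_n$ from $P$, let $\hat p_h=n^{-1}\sum_iK_h(\cdot-X_i)$, and
let $\hat p_h^*$ be the same estimator computed from $n$ draws with replacement
from the sample. Fix a rational $\alpha\in(0,1)$. The bootstrap radius is
$$
c_n=\inf\bigl\{c:\ \mathbb P\bigl(\|\hat p_h^*-\hat p_h\|_\infty\geq c
\mid X_1,\dots,X_n\bigr)\leq\alpha\bigr\},
$$
with the norm taken over $\R^D$. This is the radius $q_\alpha/\sqrt n$ of
\cite{chazal2013}, without Monte Carlo error.

Call $g\in\mathcal C$ \emph{tame} if it is smooth, or PL with compact support.
The regular values of a tame function are dense in $(0,\infty)$; in the PL case,
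these are the values not taken at vertices. If $t>0$ is regular and $k\geq1$,
then $\mathcal P_k(g)$ has at least $\beta_k(\{g\geq t\})$ points.

\begin{definition}
The \emph{significant count} $s_k(f,c)$ is the number of points of
$\mathcal P_k(f)$ with half-life greater than $c$. The \emph{certified count} is
$$
m_k(f,c)=\min\bigl\{\#\mathcal P_k(g):\ g\text{ is tame and }
\|g-f\|_\infty\leq c\bigr\}.
$$
\end{definition}

Both counts are nonincreasing in $c$, and $s_k\leq m_k$ by stability. Since
$p_h$ is smooth, whenever the band covers $p_h$ we have
$$
s_k(\hat p_h,c_n)\ \leq\ m_k(\hat p_h,c_n)\ \leq\ \#\mathcal P_k(p_h).
$$
Our question is whether the first inequality is an equality.

\subsection{Twisted Coefficients}
Let $\widetilde W\to W$ be a regular cover with deck group $\Gamma$, and let
$\rho\colon\F\Gamma\to R$ be a homomorphism from the group ring to a ring $R$.
For $B\subset X\subset W$, with preimages $\widetilde B\subset\widetilde X$, let
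$H_k(X,B;R)$ be the homology of
$R\otimes_{\F\Gamma}C_*(\widetilde X,\widetilde B)$. The \emph{augmentation}
$\F\Gamma\to\F$, which sends each group element to $1$, gives ordinary homology.
We call $\rho$ \emph{admissible} if every square matrix over $\F\Gamma$ with
invertible augmentation becomes invertible over $R$.

The next lemma is of a kind familiar in knot theory; compare \cite{strebel1974}
and \cite{cot2003}.

\begin{lemma}\label{lem:twisted}
Let $\rho$ be admissible, and let $B\subset X$ be compact triangulable subsets
of $W$, with $B$ possibly empty.
\begin{enumerate}
\item[(a)] If $R$ is a division ring, then
$\dim_RH_k(X,B;R)\leq\dim H_k(X,B)$.
\item[(b)] If $H_k(X,B)=0$, then $H_k(X,B;R)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Using a mapping cylinder, we may assume that $(X,B)$ is a finite CW pair. The
cellular boundary maps of the cover are then matrices over $\F\Gamma$ whose
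augmentations are the ordinary boundary matrices. A square submatrix that is
invertible over $\F$ is invertible over $R$. Thus ranks do not decrease, which
proves (a).

For (b), work first over $\F$. Choose a set $I$ of $k$-cells and a set $J$ of
$(k+1)$-cells whose boundaries are bases for the images of $\partial_k$ and
$\partial_{k+1}$. Some square submatrix of $\partial_k$ that uses all of $I$ is
invertible. Since $H_k(X,B)=0$, the chains $I\cup\partial J$ form a basis of the
$k$-chains. Both statements assert that a square matrix is invertible, so both
hold over $R$. There, $\partial$ is injective on the span of $I$, and hence
every cycle lies in the span of $\partial J$.
\end{proof}

If a group $\Pi$ has a total order invariant under multiplication on both sides,
then the formal series $\sum_{u\in\Pi}a_uu$ with $a_u\in\F$ and well-ordered
support form a division ring $\F((\Pi))$, the Mal'cev--Neumann ring. Residually
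torsion-free nilpotent groups have such orders. They include free groups and
their direct products.

\begin{theorem}[\citealp{lewin1974}, for free groups; \citealp{jaikin2021}]
\label{th:lewin}
If $\Pi$ is residually torsion-free nilpotent, then the inclusion
$\F\Pi\subset\F((\Pi))$ is admissible.
\end{theorem}

In the language of these references, the division subring generated by $\F\Pi$
is Hughes-free, and is therefore the universal division ring of fractions of
$\F\Pi$. Universality means that it inverts every matrix that becomes invertible
over some division ring, in our case over $\F$.

Now fix a base point of $W$ and a lift of it. For $\gamma\in\pi_1(W)$ and
$\sigma\in\pi_k(W)$, the \emph{Whitehead product}
$\langle\gamma,\sigma\rangle\in\pi_k(W)$ is $\gamma\cdot\sigma-\sigma$ if
$k\geq2$, and $\gamma\sigma\gamma^{-1}\sigma^{-1}$ if $k=1$. It is zero in
integral homology, and it is trivial if $\gamma$ is. Suppose that $\sigma$ lifts
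to a sphere in $\widetilde W$, as it always does for $k\geq2$, and write
$[\sigma]\in H_k(\widetilde W)$ for the class of the based lift. Then
$\langle\gamma,\sigma\rangle$ also lifts, and if $w$ is the image of $\gamma$
in $\Gamma$, then
\begin{equation}\label{eq:whitehead}
[\langle\gamma,\sigma\rangle]=(w-1)[\sigma].
\end{equation}

\subsection{Piecewise Linear Topology}
We refer to \cite{rourke1972} for collars, regular neighborhoods and general
position. In particular, if $2k<D$, then a map from a compact polyhedron of
dimension at most $k$ to an open subset of $\R^D$ is homotopic to an embedding
that misses a given polyhedron of dimension at most $k$. Removing a closed
polyhedron of codimension at least three changes neither $\pi_0$ nor $\pi_1$.
We need three further facts.

\begin{theorem}[Stallings; see \citealp{dranisnikov1993}]\label{th:stallings}
Every finite $2$-complex is homotopy equivalent to a compact polyhedron in $\R^4$.
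\end{theorem}

\begin{theorem}[Unknotting; Chapter 8 in \citealp{zeeman1963}]\label{th:zeeman}
Let $k\leq D-3$, and let $U$ be a connected, $(2k-D+2)$-connected PL
$D$-manifold. Then homotopic PL embeddings of $\Sp^k$ in the interior of $U$ are
ambient isotopic. In particular, a null-homotopic one bounds an embedded
$(k+1)$-disk.
\end{theorem}

\begin{lemma}\label{lem:enlarge}
Let $T\subset T'$ be compact polyhedra in an open set $U\subset\R^D$, and let
$V\subset U$ be a regular neighborhood of $T$. Then there is a compact PL
$D$-manifold $X$ with $V\Subset X\subset U$ that is homotopy equivalent to $T'$
relative to $T$.
\end{lemma}

\begin{proof}
Take regular neighborhoods $X'\subset U$ of $T'$ and $V'\Subset X'$ of $T$. By
uniqueness of regular neighborhoods, a PL homeomorphism of $U$ fixes $T$ and
carries $V'$ to $V$. Let $X$ be the image of $X'$.
\end{proof}

\section{What the Band Certifies}
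We now compare the two counts, beginning with the degrees in which they agree.

\subsection{Components and Voids}\label{ss:extreme}
The proof below flattens the insignificant peaks. This operation is known in
image analysis as grayscale reconstruction \citep{vincent1993}.

\begin{theorem}[Extreme Degrees]\label{th:extreme}
Let $k\in\{0,D-1\}$, $f\in\mathcal C$ and $c>0$. If no point of
$\mathcal P_k(f)$ has half-life exactly $c$, then $m_k(f,c)=s_k(f,c)$.
\end{theorem}

\begin{proof}
Let $f_1$ be a tame PL function within $\eta$ of $f$. For small $\eta$, we have
$m_k(f,c)\leq m_k(f_1,c-\eta)$ and
$s_k(f_1,c-\eta)\leq s_k(f,c-2\eta)=s_k(f,c)$. So it is enough to prove
$m_k\leq s_k$ for PL functions and all $c>0$. We regard such an $f$ as linear on
the simplices of a triangulation of $\Sp^D=\R^D\cup\{\infty\}$.

Let $k=0$. Order the vertices by $f$, breaking ties arbitrarily. Mark the top
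vertex and the $s_0(f,c)$ vertices that create significant components. Let
$g_0(x)$ be the largest $t$ such that $x$ is joined to a marked vertex in
$\{f\geq t\}$. On a simplex with top vertex $v$, we have $g_0=\min(f,g_0(v))$,
so $g_0$ is PL, and $0\leq g_0\leq f$. Each component of a superlevel set of
$g_0$ contains a marked vertex, so $\#\mathcal P_0(g_0)\leq s_0(f,c)$.

The component of $x$ in $\{f\geq f(x)-2c\}$ was born at level $f(x)$ or higher
and is still alive, so its top vertex is marked. Hence $g_0\geq f-2c$. Let
$\chi$ equal $1$ on a cube containing the support of $f$ and fall linearly to
$0$ across a collar of the cube. Then $g=g_0+c\chi$ is within $c$ of $f$, and
$\mathcal P_0(g)$ is a translate of $\mathcal P_0(g_0)$.

Let $k=D-1\geq1$. By Alexander duality, $\mathcal P_{D-1}(f)$ is the reduced
degree-zero diagram of the sublevel sets of $f$ in $\Sp^D$, with births and
deaths exchanged. Apply the flattening to $-f$, with $\infty$ as top vertex, and
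change the sign back. This gives a tame $g_0$ with $f\leq g_0\leq f+2c$ and
$\#\mathcal P_{D-1}(g_0)\leq s_{D-1}(f,c)$. The function $g=\max(g_0-c,0)$ is
within $c$ of $f$. It has no more features than $g_0$, because
$\{g\geq t\}=\{g_0\geq t+c\}$ for $t>0$.
\end{proof}

\subsection{From Towers to Samples}\label{ss:towers}
From now on, $1\leq k\leq D-2$. A \emph{region} is a compact set $X\subset\Sp^D$
such that $X$ and $X^*=\Sp^D\setminus\intr X$ are triangulable $D$-manifolds
with a common nonempty boundary. Nonempty superlevel sets of a tame function at
positive regular values are regions.

\begin{definition}
A \emph{tower} of length $\ell\geq3$ is a sequence
$Y_0\Subset\dots\Subset Y_\ell$ of PL regions in which $Y_0$ and $Y_\ell$ are PL
balls. The tower is
\begin{itemize}
\item \emph{quiet} if each inclusion $Y_{j-1}\subset Y_j$ is zero on reduced
homology in all degrees;
\item \emph{$(k,r)$-simple} if there are PL regions $Y_j'$ with
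$Y_{j-1}\Subset Y_j'\Subset Y_j$ such that the persistence module
$H_k(Y_1')\to\dots\to H_k(Y_\ell')$ is a sum of at most $r$ intervals;
\item \emph{$(k,r)$-obstructed} if $\beta_k(X)>r$ for every region $X$ with
$Y_1\Subset X\Subset Y_{\ell-1}$.
\end{itemize}
\end{definition}

The \emph{dual} tower is $Y_\ell^*\Subset\dots\Subset Y_0^*$. Alexander duality
gives isomorphisms $\widetilde H_i(X^*)\cong\widetilde H^{D-1-i}(X)$ that are
natural for inclusions. So each of the three properties passes to the dual
tower, with $k$ replaced by $D-1-k$. Therefore, \emph{when constructing towers
we may assume that $2k<D$}.

After a PL homeomorphism of $\Sp^D$, any tower lies in $\R^D$. Attach an outer
collar to each $Y_j$, obtaining $Y_j^+\subset\R^D$, with $Y_j^+\Subset Y_{j+1}$
for $j<\ell$. Let $\chi_j$ equal $1$ on $Y_j$, fall linearly to $0$ across the
collar, and vanish elsewhere. The \emph{staircase} of the tower is
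$f=\sum_{j=0}^\ell\chi_j$. For $t\in(\ell-j,\ell-j+1]$, the set $\{f\geq t\}$
deformation retracts to $Y_j$.

A \emph{spike} is a function $\varphi(x)=\psi(|x-x_0|)$ supported in
$\intr Y_0$, where $|\cdot|$ is a polyhedral norm and $\psi\geq0$ is PL and
nonincreasing. Adding a spike to $f$ only puts convex sets at the top of the
filtration, so it changes no $\mathcal P_k(f)$. We use a spike to set the
bootstrap radius.

\begin{lemma}[Realization]\label{lem:realize}
Let $f$ be a staircase, let $\lambda=2\int f$, and let $c,\eta,\delta>0$. There
are a compactly supported $P$, a bandwidth $h$ and a sample size $n$ such that,
with probability at least $1-\delta$,
\begin{equation}\label{eq:realize}
|\lambda c_n-c|<\eta\qquad\text{and}\qquad
\|\lambda\hat p_h-f-\varphi\|_\infty<\eta\ \text{ for some spike }\varphi.
\end{equation}
If the tower, $f$, $c$ and $\eta$ are given by rational data, then a rational
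sample and bandwidth satisfying \eqref{eq:realize} can be computed.
\end{lemma}

\begin{proof}
Fix $x_0\in\intr Y_0$, and let $P$ be the sum of an atom of mass $1/2$ at $x_0$
and the measure with density $f/\lambda$. Let $z$ be the $1-\alpha/2$ quantile
of $N(0,1)$. Choose $h=h_n$ so that $\kappa=K_h(0)$ equals
$2c\sqrt n/(\lambda z)$, and let $n\to\infty$. Then $h$ is of order
$n^{-1/(2D)}$. Write
$$
\hat p_h=\hat\theta\,K_h(\cdot-x_0)+\hat p_\circ,
$$
where $\hat\theta$ is the fraction of the sample at $x_0$. Decompose
$\hat p_h^*$ in the same way.

The mean of $\hat p_\circ$ is $f\star K_h/\lambda$, which tends to $f/\lambda$
uniformly. At each point, $\hat p_\circ$ is an average of $n$ independent
variables in $[0,\kappa]$ with mean $O(1)$, and hence with variance $O(\kappa)$.
By Bernstein's inequality, a deviation of a fixed size $\varepsilon$ has
probability at most $2\exp(-C_\varepsilon\sqrt n)$. The functions involved are
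$\kappa/h$-Lipschitz, and they are uniformly $o(1)$ at distance more than $1$
from the support of $f$. A union bound over a grid of polynomial size gives
$\|\hat p_\circ-f/\lambda\|_\infty\to0$ in probability. In particular,
$\|\hat p_\circ\|_\infty$ is bounded with probability tending to one. The same
argument, conditional on the sample, then gives
$\|\hat p_\circ^*-\hat p_\circ\|_\infty\to0$ in probability. Therefore,
$$
\lambda\|\hat p_h^*-\hat p_h\|_\infty
=\frac cz\cdot2\sqrt n\,|\hat\theta^*-\hat\theta|+o_P(1).
$$
Conditionally on the sample, $2\sqrt n(\hat\theta^*-\hat\theta)$ converges in
distribution to $N(0,1)$. Hence $\lambda c_n\to c$ in probability. The function
$\lambda\hat\theta K_h(\cdot-x_0)$ is radially decreasing and is uniformly
$o(1)$ outside any fixed ball around $x_0$. For large $n$, it is thus within
$\eta/2$ of a spike. This proves the first claim.

The radius $c_n$ is an order statistic of the $n^n$ values of
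$\|\hat p_h^*-\hat p_h\|_\infty$. So both left sides in \eqref{eq:realize} are
continuous and computable functions of the sample, the bandwidth and the spike.
The inequalities are strict, so they have a rational solution. We find one by
enumerating all candidates and evaluating them to increasing precision.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $A$ be a positive integer, and let $f$ be the staircase of a tower of length
$\ell=15A^2$. Suppose that \eqref{eq:realize} holds with $c=3A+1$ and $\eta=1$.
\begin{enumerate}
\item[(a)] If the tower is quiet, then $s_j(\hat p_h,c_n/A)=0$ for all $j\geq0$.
\item[(b)] If it is $(k,r)$-simple, then $m_k(\hat p_h,c_n/A)\leq r$.
\item[(c)] If it is $(k,r)$-obstructed, then $m_k(\hat p_h,Ac_n)>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The counts do not change when the function and the radius are both multiplied by
$\lambda$. We have $\lambda c_n/A>3$ and $A\lambda c_n<5A^2$.

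(a) Every feature of $f+\varphi$ has half-life $1/2$. By stability, every
feature of $\lambda\hat p_h$ has half-life at most $3/2$.

(b) Form $g=\sum_{j=1}^\ell\chi_j'$ from the regions $Y_j'$, with the collar of
$Y_j'$ inside $Y_j$. Then $1_{Y_{j-1}}\leq\chi_j'\leq1_{Y_j}\leq\chi_j$, and
$\chi_j\leq\chi_{j+2}'$ for $j\leq\ell-2$. Hence $g\leq f\leq g+2$, and
$g+\varphi$ is within $3$ of $\lambda\hat p_h$. As the level decreases, the
superlevel sets of $g+\varphi$ are first convex and then retract to
$Y_1',\dots,Y_\ell'$ in turn. So $\#\mathcal P_k(g+\varphi)\leq r$.

(c) Let $g$ be tame and within $A\lambda c_n$ of $\lambda\hat p_h$. Then
$\|g-f-\varphi\|_\infty<6A^2$. On $Y_1$ we have $f\geq\ell$, so $g>9A^2$.
Outside $\intr Y_{\ell-1}$ we have $f+\varphi\leq2$, so $g<8A^2$. For a regular
value $t\in(8A^2,9A^2)$, the region $X=\{g\geq t\}$ satisfies
$Y_1\Subset X\Subset Y_{\ell-1}$. Thus $\#\mathcal P_k(g)\geq\beta_k(X)>r$.
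\end{proof}

\subsection{Holes Hidden in the Noise}\label{ss:hidden}
A hole can be present at every level in a long range without any single homology
class surviving for long. The following example shows that this situation can be
stable under large perturbations.

\begin{example}[Nested Handlebodies]\label{ex:handlebodies}
Let $F_2$ be free on $a_1,a_2$, and define an endomorphism by
$$
\Phi(a_1)=a_1a_2a_1^{-1}a_2^{-1},\qquad \Phi(a_2)=a_1^{-1}a_2a_1a_2^{-1}.
$$
The two images do not commute, so they freely generate a subgroup, and $\Phi$ is
injective. Nest genus-two handlebodies $W_0\Subset\dots\Subset W_N$ in $\R^3$ so
that each inclusion induces $\Phi$. Every homology class of loops dies after one
step. Now let $W_0\subset X\subset W_N$ be a region. The fundamental group of
the component of $X$ containing $W_0$ maps onto a nonabelian subgroup of $F_2$.
This subgroup is free, so $\beta_1(X)\geq2$, however large $N$ is.
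\end{example}

Twisted coefficients extend this to all intermediate degrees.

\begin{theorem}[Hidden Holes]\label{th:hidden}
Let $1\leq k\leq D-2$, let $A$ be a positive integer and let $\delta>0$. There
are a compactly supported distribution $P$ on $\R^D$, a bandwidth $h$ and a
sample size $n$ such that, with probability at least $1-\delta$,
$$
s_j(\hat p_h,c_n/A)=0\ \text{ for all }j\geq0,
\qquad\text{and yet}\qquad m_k(\hat p_h,Ac_n)\geq A.
$$
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:realize} and~\ref{lem:transfer}, it suffices to construct a
quiet, $(k,A-1)$-obstructed tower of any given length $N+2$. We may assume
$2k<D$.

Let $\Theta$ be a wedge of two circles $a_1,a_2$ and of $k$-spheres
$\sigma_1,\dots,\sigma_A$. Extend the map $\Phi$ of
Example~\ref{ex:handlebodies} to $\Theta$ by
$\Phi(\sigma_i)=\langle a_1,\sigma_i\rangle$. Then $\Phi$ is zero on reduced
homology. Choose an embedding $\iota_N\colon\Theta\to\R^D$, and a regular
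neighborhood $W_N$ of its image. Given $\iota_j$ and $W_j$, general position
provides an embedding $\iota_{j-1}$ homotopic to $\iota_j\circ\Phi$ in
$\intr W_j$. Let $W_{j-1}\Subset W_j$ be a regular neighborhood of its image.
Together with a small ball inside $W_0$ and a large ball around $W_N$, these
sets form a quiet tower.

Up to homotopy, the inclusion $W_0\subset W_N$ is $\Phi^N$. Consider the cover
of $W_N\simeq\Theta$ with deck group $F_2$ that is defined by collapsing the
$\sigma_i$. Let $R=\F((F_2))$, which is admissible by Theorem~\ref{th:lewin}.
By \eqref{eq:whitehead},
$$
[\Phi^N\sigma_i]=(\Phi^{N-1}a_1-1)\cdots(\Phi a_1-1)(a_1-1)\,[\sigma_i].
$$
Each factor is nonzero because $\Phi$ is injective on $F_2$, so the product is a
unit of $R$. The classes $[\sigma_i]$ are a basis of
$H_k(\Theta,a_1\vee a_2;R)$. Hence $H_k(W_0;R)\to H_k(W_N;R)$ has rank at least
$A$. For any region $X$ between $W_0$ and $W_N$, this map factors through
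$H_k(X;R)$. Lemma~\ref{lem:twisted}(a) gives $\beta_k(X)\geq A$.
\end{proof}

\subsection{Undecidability}\label{ss:undecidable}
Theorem~\ref{th:hidden} is a reason to report $m_k$ in place of $s_k$. We now
show that no algorithm can do so. The input is a finite sample in $\mathbb Q^D$
and a rational bandwidth; these determine $\hat p_h$ and $c_n$.

\begin{theorem}[Undecidability of the Certified Count]\label{th:undecidable}
Fix $D\geq4$ and $1\leq k\leq D-2$.
\begin{enumerate}
\item[(a)] No algorithm decides whether $m_k(\hat p_h,c_n)=0$.
\item[(b)] For each positive integer $A$, no algorithm returns, on every input,
an integer $\mu$ with $m_k(\hat p_h,Ac_n)\leq\mu\leq m_k(\hat p_h,c_n/A)$.
\end{enumerate}
\end{theorem}

The plan is to iterate Whitehead products with a loop $w$ whose triviality
cannot be decided. If $w$ is trivial, then each new sphere bounds a disk and the
noise can be removed. Otherwise, we need admissible coefficients in which no
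power of $w-1$ vanishes. We begin by constructing these.

By the Novikov--Boone theorem, there is a finitely presented group
$G=\langle x_1,\dots,x_p\mid v_1,\dots,v_q\rangle$ with unsolvable word problem;
see \cite{lyndon1977}. Let $F$ be the free group on the $x_i$, and let
$\Pi=F\times F$. Following \cite{mihailova1958}, let $M\subset\Pi$ be the
subgroup of pairs whose two entries are equal in $G$. It is generated by the
finitely many elements $(x_i,x_i)$ and $(v_j,1)$. Let $\Gamma$ be obtained from
$\Pi$ by adjoining a generator $\tau$ that commutes with these elements. Then
$\Gamma$ has a finite presentation in which every relator is a commutator. For a
word $v\in F$, set
$$
u=(v,1)\in\Pi,\qquad w=\tau u\tau^{-1}u^{-1}\in\Gamma.
$$

\begin{lemma}\label{lem:switch}
There is an admissible $\rho\colon\F\Gamma\to R$ with the following property. If
$v=1$ in $G$, then $w=1$ in $\Gamma$. If $v\neq1$ in $G$, then
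$\rho(w-1)^N\neq0$ for all $N\geq1$.
\end{lemma}

\begin{proof}
If $v=1$ in $G$, then $u\in M$, so $u$ commutes with $\tau$.

Let $\mathcal E$ be the ring of $\F$-linear endomorphisms of $\F((\Pi))$. It
contains $\F((\Pi))$, acting by left multiplication. Let $e\in\mathcal E$ delete
the terms of a series that lie outside $M$. Then $e$ commutes with $M$. Let
$R=\mathcal E[[\xi]]$ be the ring of power series in a central variable $\xi$.
Define $\rho$ to be the inclusion on $\F\Pi$, and put $\rho(\tau)=1+\xi e$. This
is a unit that commutes with $M$, so $\rho$ is well defined.

A square matrix over $R$ is invertible if its constant term is. The constant
term of $\rho$ is the map $\F\Gamma\to\F\Pi\subset\F((\Pi))$ that sends $\tau$
to $1$. Its first step preserves the augmentation, so $\rho$ is admissible by
Theorem~\ref{th:lewin}. Finally,
$$
\rho(w-1)^N=\xi^N(e-ueu^{-1})^N+O(\xi^{N+1}).
$$
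The operator $ueu^{-1}$ deletes the terms outside $uM$. If $v\neq1$ in $G$, then
$1\notin uM$. So $e-ueu^{-1}$ fixes the series $1$, and none of its powers is
zero.
\end{proof}

\begin{lemma}\label{lem:tower}
Fix $D\geq4$ and $1\leq k\leq D-2$. Given $v\in F$ and $N\geq1$, one can compute
a tower of length $N+2$ and an integer $r$ such that the tower is $(k,r)$-simple
if $v=1$ in $G$, and $(k,r)$-obstructed otherwise. For $N=1$, one can also
compute such a tower with $r=0$.
\end{lemma}

\begin{proof}
By duality, we may assume $2k<D$. Since $D\geq4$, this implies $k\leq D-3$.

\emph{The base.} Let $Q$ be the presentation complex of $\Gamma$, and let
$Q^{(k)}$ be its $k$-skeleton. The map $H_i(Q^{(k)})\to H_i(Q)$ is an
isomorphism for $i\leq k$: for $k=1$ because the relators are commutators, and
for $k\geq2$ because $Q^{(k)}=Q$. By Theorem~\ref{th:stallings}, some compact PL
$D$-manifold $E\subset\R^D$ is homotopy equivalent to $Q$. By general position,
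we realize $Q^{(k)}\subset Q\simeq E$ by an embedding in $\intr E$.

Place translates $E_1,\dots,E_N$ of $E$ in disjoint cubes, and choose a base
point $o$ outside these cubes. Join $o$ to the copy of $Q^{(k)}$ in $E_j$ by an
arc that crosses $\partial E_j$ once, meets that copy only at its end, and
misses the other $E_i$. Take the arcs to be disjoint except at $o$. Let $B$ be
the union of the arcs and the copies of $Q^{(k)}$, and let
$$
Z_j=B\cup E_1\cup\dots\cup E_j,\qquad r=\beta_k(B).
$$
Then $\dim B\leq k$. Up to homotopy, $Z_j$ is a wedge of $j$ copies of $Q$ and
$N-j$ copies of $Q^{(k)}$. Thus
\begin{equation}\label{eq:base}
H_i(B)\to H_i(Z_j)\ \text{ is an isomorphism for }i\leq k.
\end{equation}

\emph{The tower.} For $j=N,\dots,0$, we construct an embedded $k$-sphere $S_j$
disjoint from $Z_j$, and an arc from $o$ to $S_j$ that meets $Z_j\cup S_j$ only
at its ends. We call this arc the tether, and write $\sigma_j$ for the resulting
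based sphere. Let $T_j$ be the union of $Z_j$, $S_j$ and the tether, so that
$T_j\simeq Z_j\vee\Sp^k$. Let $W_j$ be a regular neighborhood of $T_j$.

Choose $S_N$ and its tether arbitrarily. Given $W_j$ with $j\geq1$, put
$$
U_j'=\intr W_j\setminus(E_1\cup\dots\cup E_{j-1}),\qquad
U_j=U_j'\setminus B=\intr W_j\setminus Z_{j-1}.
$$
Let $\gamma_j$ be a loop that runs from $o$ along the $j$th arc, traverses $w$
in $E_j$, and returns along the arc. Both $\gamma_j$ and $\sigma_j$ lie in
$U_j'$. By general position, the map
$\gamma_j\vee\sigma_j\colon\Sp^1\vee\Sp^k\to U_j'$ is freely homotopic to an
embedding with image $\Theta_j\subset U_j$. Let $V_j\subset U_j$ be a regular
neighborhood of $\Theta_j$. Let $S_{j-1}\subset\intr V_j$ be an embedded sphere
that represents, in $V_j$, the Whitehead product of the circle and the sphere of
$\Theta_j$. As its tether, take the track of the base point under these
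homotopies, moved into general position. Then
\begin{equation}\label{eq:step}
\sigma_{j-1}=\langle\gamma_j,\sigma_j\rangle\quad\text{in }\pi_k(W_j,o).
\end{equation}
Since $T_{j-1}\subset\intr W_j$, we can choose $W_{j-1}\Subset W_j$. The tower
consists of a small ball inside $W_0$, the sets $W_0,\dots,W_N$, and a large
ball.

The manifold $E$ is fixed once and for all. Every other object above, including
the homotopies and the passage to the dual tower, can be given by finite
simplicial data with rational vertices, with derived neighborhoods as the
regular neighborhoods. The required conditions on these data can be checked in
finite time, so an exhaustive search finds them. No step depends on whether
$v=1$ in $G$.

\emph{The case $v=1$.} We claim that $S_{j-1}$ bounds an embedded $(k+1)$-disk
in $U_j$. Since $w=1$, the circle of $\Theta_j$ is null-homotopic in $U_j'$. It
is then null-homotopic in $U_j$, because $B$ has codimension at least three.
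Hence $S_{j-1}$ is null-homotopic in $U_j$. If $D\geq2k+2$, the claim follows
from Theorem~\ref{th:zeeman}, applied to a component of $U_j$.

If $D=2k+1$, then $k\geq2$ and $D\geq5$. By general position, the circle of
$\Theta_j$ bounds an embedded $2$-disk in $U_j$ whose interior misses
$\Theta_j$. The union of this disk and $\Theta_j$ is homotopy equivalent to
$\Sp^k$. By Lemma~\ref{lem:enlarge}, $V_j$ lies in the interior of a manifold in
$U_j$ that is homotopy equivalent to $\Sp^k$. This manifold is simply connected.
In it, $S_{j-1}$ is zero in integral homology, and therefore null-homotopic. So
Theorem~\ref{th:zeeman} proves the claim in this case too.

Call the $(k+1)$-disk $\Delta_j$. Since $(k+1)+1<D$, we can move its interior
off the tether of $S_{j-1}$. Then $T_{j-1}\cup\Delta_j$ deformation retracts to
$Z_{j-1}$. Lemma~\ref{lem:enlarge} gives a PL region $W_j'$ with
$W_{j-1}\Subset W_j'\Subset W_j$ such that $Z_{j-1}\subset W_j'$ is a homotopy
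equivalence. By \eqref{eq:base}, each map $H_k(B)\to H_k(W_j')$ is an
isomorphism. Insert a ball in the first and in the last gap of the tower. The
resulting module is
$$
0\to\F^r\xrightarrow{\ \cong\ }\cdots\xrightarrow{\ \cong\ }\F^r\to0,
$$
so the tower is $(k,r)$-simple.

\emph{The case $v\neq1$.} Map $\pi_1(W_N,o)$ to $\Gamma$ by the identity on each
free factor $\pi_1(E_j)=\Gamma$; if $k=1$, send $\sigma_N$ to $1$. Use the
corresponding cover and the coefficients $R$ of Lemma~\ref{lem:switch}. The
module $H_k(W_N,Z_N;R)$ is free of rank one on $[\sigma_N]$. By
\eqref{eq:whitehead} and \eqref{eq:step},
\begin{equation}\label{eq:survive}
[\sigma_0]=\rho(w-1)^N[\sigma_N]\neq0\quad\text{in }H_k(W_N,Z_N;R).
\end{equation}
Let $X$ be a region with $W_0\subset X\subset W_N$. It contains $B$ and $S_0$,
so the class \eqref{eq:survive} comes from $H_k(X,B;R)$. By
Lemma~\ref{lem:twisted}(b), $H_k(X,B)\neq0$. For $i\leq k$, the map
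$H_i(B)\to H_i(X)$ is injective, because $H_i(B)\to H_i(W_N)$ is injective by
\eqref{eq:base}. The exact sequence of the pair now gives
$\beta_k(X)=r+\dim H_k(X,B)>r$.

\emph{The tower with $r=0$.} Let $N=1$, and replace $W_0$ by a regular
neighborhood of $S_0$ alone. If $v=1$, apply Lemma~\ref{lem:enlarge} to
$S_0\subset\Delta_1$. This gives a contractible PL region strictly between $W_0$
and $W_1$, so the tower is $(k,0)$-simple. If $v\neq1$, then for every region
$X$ between them, the class \eqref{eq:survive} comes from $H_k(X;R)$.
Lemma~\ref{lem:twisted}(b), applied to $(X,\emptyset)$, gives $\beta_k(X)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undecidable}]
We show that either algorithm would solve the word problem of $G$. Let $v\in F$
be given.

For (b), compute the tower of Lemma~\ref{lem:tower} with length $15A^2$, and the
integer $r$. By Lemma~\ref{lem:realize}, compute a sample and a bandwidth that
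satisfy the hypothesis of Lemma~\ref{lem:transfer}. If $v=1$ in $G$, then
$\mu\leq m_k(\hat p_h,c_n/A)\leq r$. Otherwise,
$\mu\geq m_k(\hat p_h,Ac_n)>r$.

For (a), take the tower $Y_0\Subset\dots\Subset Y_3$ with $r=0$, and compute a
sample and a bandwidth satisfying \eqref{eq:realize} with $c=3/4$ and
$\eta=1/10$. Then $0.65<\lambda c_n<0.85$. The sets $Y_j$ and $Y_j^+$ differ by
a PL homeomorphism of $\Sp^D$ supported near the collar, so the properties of
the tower are unaffected if we exchange them.

If $v=1$ in $G$, there is thus a PL region $Y'$ with
$Y_1^+\Subset Y'\Subset Y_2$ and $H_k(Y')=0$. Form $\chi'$ from $Y'$, with a
collar inside $Y_2$, and let $g=\chi_0+\chi'+\frac32\chi_3$. The function
$\chi_1+\chi_2-\chi'$ takes values in $[0,1]$ and is supported in $Y_3$. Hence
$\|f-g\|_\infty\leq1/2$. So $g+\varphi$ is within $0.6$ of $\lambda\hat p_h$,
and its diagram in degree $k$ is empty. Therefore $m_k(\hat p_h,c_n)=0$.

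If $v\neq1$ in $G$, let $g$ be tame and within $\lambda c_n$ of
$\lambda\hat p_h$. Then $\|g-f-\varphi\|_\infty<0.95$. So $g>2.05$ on $Y_1$, and
$g<1.95$ outside $\intr Y_2^+$. For a regular value $t\in(1.95,2.05)$, we have
$Y_1\Subset\{g\geq t\}\Subset Y_2^+$, and hence $\beta_k(\{g\geq t\})>0$.
Therefore $m_k(\hat p_h,c_n)>0$.
\end{proof}

\subsection{Discussion}\label{ss:discussion}
For components and voids, ``not significant'' means ``removable within the
band.'' In the other degrees it does not, and in dimension at least four no
computable rule has this meaning.

Part of the loss can nevertheless be recovered. Let $k\geq1$ and $t>c_n$, let
$W=\{\hat p_h\geq t-c_n\}$, and let $L$ be a compact subset of
$\{\hat p_h>t+c_n\}$. Every tame function in the band has a regular superlevel
set between $L$ and $W$. By Lemma~\ref{lem:twisted}(a), for every regular cover
of $W$ with a free or free abelian deck group $\Pi$, and for $R=\F((\Pi))$,
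$$
m_k(\hat p_h,c_n)\ \geq\ \operatorname{rank}\bigl(H_k(L;R)\to H_k(W;R)\bigr).
$$
The trivial cover gives the usual persistent Betti number. For $\Pi=\mathbb Z$
and triangulated sets, the rank is found by Gaussian elimination over a field of
rational functions. All of these bounds hold on the single event that the band
covers $p_h$. The level and the cover may therefore be chosen after looking at
the data, with no correction for multiplicity.

Our examples are worst cases. They use thin nested sets, and an atom to control
$c_n$; we do not know how often covers improve the count on real data. We have
also used only the information in the band, as the construction of
\cite{chazal2013} does. If one minimizes only over Gaussian convolutions of
probability measures, then Theorem~\ref{th:hidden} still holds, but our proofs
of Theorems~\ref{th:extreme} and~\ref{th:undecidable} do not apply.

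Finally, one case is left open by Theorem~\ref{th:undecidable}, namely loops in
$\R^3$. The two counts differ there by Theorem~\ref{th:hidden}, but fundamental
groups of compact $3$-manifolds have solvable word problem, so our reduction is
unavailable. Is it decidable whether a band in $\R^3$ contains a function
without loops?

\end{document}
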